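\documentclass[11pt]{article}
\usepackage{a4}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator\dom{dom}
\DeclareMathOperator\epi{epi}
\DeclareMathOperator\co{co}

\title{The sums of two maximal monotone operators and the limits of regularity conditions for their surjectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} We determine what the sum of two maximal monotone operators can be when no regularity condition is imposed. In finite dimensions such a sum is either maximal monotone or it has a monotone $F_\sigma$ graph which is invariant along a vertical line and contains the segment between any two of its points with $\langle x^*-y^*,x-y\rangle=0$. Conversely, all these operators occur. This follows from a characterization, valid in every separable reflexive Banach space, of the precompositions of maximal monotone operators with linear mappings. We then prove that the surjectivity of the sum is a complete coanalytic property, already in the plane, so that no Borel or analytic regularity condition characterizes it. In finite dimensions we give a transfinite scale of Borel sufficient conditions which covers all surjective sums and contains a consequence of every analytic sufficient condition. Normal cones and subdifferentials are treated as special cases.

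\section{Introduction}

By Rockafellar's theorem \cite{R}, the sum of two maximal monotone operators $S$ and $T$ on a reflexive Banach space is maximal monotone under an interiority condition (for the failure of this statement without reflexivity see \cite{Y}). The hypothesis was later weakened by means of generalized interiors (cf. \cite{SS, SZ}) and of closedness type conditions (cf. \cite{BGW}). The surjectivity of $S+T$ has a parallel history. Conditions on the domains of representative functions were given in \cite{ML, SS, Z}, and Bo\c t and Grad \cite{BG} replaced them by a weaker condition of closedness type. Two questions lie behind this line of work. What can $S+T$ be when no regularity condition holds? And can the search for weaker conditions come to an end? Concerning the first, we are aware only of examples and of isolated properties, such as the convexity of the set of zeros (cf. \cite{BBHM}). The usual response has been to replace the sum by a larger operator, as in \cite{ABT}.

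In this paper we answer the first question completely in finite dimensions (Theorem 6) and, in separable reflexive spaces, for operators whose domain has an affine hull of finite codimension (Theorem 5). Without that assumption we obtain a necessary condition and a sufficient one, but no characterization. For precompositions $L^*SL$ no such assumption is needed (Theorem 4). The main step is the construction of a maximal monotone operator with a prescribed trace on a hyperplane. We deduce which sets are ranges of sums, and we show by an example that the condition of \cite{BG} is not necessary for surjectivity.

The second question has a negative answer, in the following sense. The pairs with surjective sum form a complete coanalytic set, even when $T$ is fixed to be the normal cone of a line in the plane or the Laplacian (Theorem 10). Thus every sufficient condition which asks for the existence of some objects passing countably many Borel tests misses some surjective sums. In place of a weakest condition of this kind there is, in finite dimensions, a scale of length $\omega_1$ (Theorem 11). Here we use the method of trees and ranks from descriptive set theory, as applied to differentiability in \cite{KW}. Finally we treat normal cones and subdifferentials, and describe all the ways in which the subdifferential sum formula can fail in finite dimensions.

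\section{Preliminaries}

Throughout, $X$ is a real separable reflexive Banach space and $Z=X\times X^*$. For $z=(x,x^*)$ and $z'=(y,y^*)$ in $Z$ put
$$c(z)=\langle x^*,x\rangle,\qquad z\cdot z'=\langle x^*,y\rangle+\langle y^*,x\rangle .$$
Then $c(z+z')=c(z)+z\cdot z'+c(z')$, and every continuous linear functional on $Z$ has the form $z\mapsto z\cdot b$. For finite convex combinations one has
\begin{equation}\label{var}
\sum_i\lambda_ic(z_i)-c\Big(\sum_i\lambda_iz_i\Big)=\sum_{i<j}\lambda_i\lambda_j\,c(z_i-z_j).
\end{equation}
We write $\dom f$, $\epi f$, $f^*$ and $\partial f$ for the domain, epigraph, conjugate and subdifferential of a function $f$, and $\square$ for the infimal convolution, which is \textit{exact} where its infimum is attained. The indicator function of $U$ is $\delta_U$, and $N_U=\partial\delta_U$ is its \textit{normal cone}.

A multifunction $M:X\rightrightarrows X^*$ has the graph $G(M)$, the domain $D(M)$ and the range $R(M)$, all possibly empty. It is \textit{monotone} if $c(z-z')\geq0$ for all $z,z'\in G(M)$, and \textit{maximal monotone} if it also has no proper monotone extension. For a maximal monotone $S$, the family ${\cal F}_S$ of \textit{representative functions} consists of the convex lower semicontinuous functions $f\geq c$ on $Z$ which equal $c$ on $G(S)$. The \textit{Fitzpatrick function} is $\varphi_S(z)=\sup\{z\cdot a-c(a):a\in G(S)\}$. If $V$ is a closed subspace, the only element of ${\cal F}_{N_V}$ is $\delta_{V\times V^\perp}$.\\

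\textbf{Proposition 1.} {\it Let $S$ and $T$ be maximal monotone operators on a reflexive space $X$.
\begin{enumerate}
\item[(i)] (cf. \cite{F, BG}) $\varphi_S$ is the smallest element of ${\cal F}_S$, and it equals $c$ exactly on $G(S)$. If $f\in{\cal F}_S$, then $(x,x^*)\mapsto f^*(x^*,x)$ belongs to ${\cal F}_S$.
\item[(ii)] (cf. \cite{SZ}) If the cone generated by $\Pr_X\dom\varphi_S-\Pr_X\dom\varphi_T$ is $X$, then $S+T$ is maximal monotone.
\item[(iii)] (cf. \cite[Theorem 12.41]{RW}) If $\dim X<\infty$, then $R(S)$ lies between a convex set and its closure.
\end{enumerate}}

Put $\hat f(x,x^*)=f(x,-x^*)$. By \cite[Theorem 8]{BG}, one has $R(S+T)=X^*$ under the condition
\begin{center}
$(\overline{RC})$ \begin{tabular}{|l}
$\forall p^*\in X^*$ $\exists f_S\in{\cal F}_S$ $\exists f_T\in{\cal F}_T$: $\dom f_S$ meets $\dom\hat f_T+(0,p^*)$, and\\
$f_S^*\square(\hat f_T^*+\langle p^*,\cdot\rangle)$ is exact at $(p^*,0)$ and lower semicontinuous\\
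at every point of $X^*\times\{0\}$.
\end{tabular}
\end{center}

The next fact is known (to our recollection it is due to Bromek and Kaniewski). We include a proof.\\

\textbf{Proposition 2.} {\it Every convex $F_\sigma$ set $C\subseteq\R^N$ is the projection of a closed convex set $\widehat C\subseteq\R^N\times\R$ which is stable under increasing the last coordinate.}\\

\textbf{Proof.} We may assume $C\neq\emptyset$. Write $C$ as an increasing union of nonempty compact convex sets $C_k$, choose $r_k\geq\max\{1,\sup_{y\in C_k}\|y\|\}$, and let $\widehat C$ be the closed convex hull of $\bigcup_kC_k\times[kr_k,+\infty)$. Its projection contains $C$. If $(y,\rho)\in\widehat C$, then $y$ is a limit of convex combinations $\sum_k\lambda_k^jy_k^j$ with $y_k^j\in C_k$ and $\sum_k\lambda_k^jkr_k\leq\rho+1$. In particular $\sum_{k>K}\lambda_k^jr_k\leq(\rho+1)/K$ for all $j$ and $K$. A diagonal subsequence therefore gives $y=\sum_k\lambda_ky_k$ with $y_k\in C_k$, $\lambda_k\geq0$ and $\sum_k\lambda_k=1$. Let $C'=\co\{y_k:\lambda_k>0\}$. If $y\notin C'$, some affine function vanishes at $y$, is nonnegative on $C'$ and is not identically zero on $C'$, which contradicts the formula for $y$. Hence $y\in C'\subseteq C$.\hfill$\Box$\\

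A subset of a Polish space is \textit{analytic} if it is the projection of a Borel subset of a product of Polish spaces, and \textit{coanalytic} if its complement is analytic. A \textit{tree} is a set of finite sequences of natural numbers which is closed under taking initial segments. The trees form a compact metrizable space under pointwise convergence of their characteristic functions. A tree is \textit{well-founded} if it has no infinite branch. A coanalytic set is \textit{complete} if the set of well-founded trees is its preimage under a continuous mapping. The family ${\cal C}$ of closed subsets of $\R^n$ carries the Effros $\sigma$-algebra, generated by the sets $\{P:P\cap K=\emptyset\}$ with $K$ compact.\\

\textbf{Proposition 3.} (cf. \cite[27.1, 34.10, 34.13, 35.23]{K}) {\it
\begin{enumerate}
\item[(i)] The set of well-founded trees is not analytic. Hence no set of which it is a continuous preimage is analytic.
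\item[(ii)] Let $\Pi$ be a Polish space and let $\Delta:\Pi\times{\cal C}\rightarrow{\cal C}$ be Borel and increasing in its second argument, with $\Delta(\pi,P)\subseteq P$. Iterate $\Delta(\pi,\cdot)$ starting from $\R^n$, taking intersections at limit ordinals, and let $\Pi_\alpha$ be the set of those $\pi$ whose $\alpha$-th iterate is empty. Then $\Pi_\alpha$ is Borel for $\alpha<\omega_1$, and every analytic subset of $\bigcup_{\alpha<\omega_1}\Pi_\alpha$ lies in one of these sets.
\end{enumerate}}

\section{Characterization results for the sum of two maximal monotone operators}

We call $M:X\rightrightarrows X^*$ \textit{parametrically representable} if there is a convex lower semicontinuous function $h:Z\times\R\rightarrow\R\cup\{+\infty\}$, nonincreasing in its last variable, such that
$$h(z,\rho)\geq c(z)\ \ \forall(z,\rho)\in Z\times\R,\qquad G(M)=\{z:\ h(z,\rho)=c(z)\mbox{ for some }\rho\in\R\}.$$
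When $h$ does not depend on $\rho$ one obtains the representable operators of \cite{MS}. Any two points $z,z'\in G(M)$ admit a common $\rho$, so the convexity of $h$ and \eqref{var} show that $M$ is monotone and has the \textit{segment property}
$$z,z'\in G(M),\ c(z-z')=0\quad\Longrightarrow\quad[z,z']\subseteq G(M).$$
Moreover, $G(M)=\bigcup_{k\in\N}\{z:h(z,k)\leq c(z)\}$ is an $F_\sigma$ set. The first main statement concerns precompositions.\\

\textbf{Theorem 4.} {\it For $M:X\rightrightarrows X^*$ the following statements are equivalent:
\begin{enumerate}
\item[(i)] $M$ is parametrically representable;
\item[(ii)] $M=L^*SL$ for some reflexive Banach space $Y$, some continuous linear mapping $L:X\rightarrow Y$ and some maximal monotone operator $S$ on $Y$;
\item[(iii)] the same holds with $Y=X\times\R$ and $Lx=(x,0)$.
\end{enumerate}}

\textbf{Proof.} The implication ``$(iii)\Rightarrow(ii)$'' is trivial.

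``$(ii)\Rightarrow(i)$'' The function
$$h(x,x^*,\rho)=\inf\{\varphi_S(Lx,y^*):\ L^*y^*=x^*,\ \|y^*\|\leq\rho\}$$
is convex and nonincreasing in $\rho$. Since the balls of $Y^*$ are weakly compact, it is lower semicontinuous and the infimum is attained when finite. By Proposition 1(i) it is at least $\langle x^*,x\rangle$, with equality for some $\rho$ exactly when $x^*\in L^*S(Lx)$.

``$(i)\Rightarrow(iii)$'' We proceed in three steps.

\textit{Step 1. There are functions $u_i(z)=z\cdot b_i+\beta_i-\Lambda_ic(z)$, $i\geq1$, with $b_i\in Z$, $\beta_i\in\R$ and $\Lambda_i\geq0$, such that $\mu=\sup_iu_i$ is finite exactly on $G(M)$.}

If $h\equiv+\infty$, take $u_i\equiv i$. Otherwise, since $Z$ is separable, $h$ is the supremum of a sequence of continuous affine functions $z\cdot a_j+\alpha_j-\gamma_j\rho$. Here $\gamma_j\geq0$, because $h$ is proper and nonincreasing in $\rho$. Put $v_j(z)=z\cdot a_j+\alpha_j-c(z)$. Then $z\in G(M)$ if and only if there is $\rho$ with $v_j(z)\leq\gamma_j\rho$ for all $j$. So it suffices to enumerate the functions $v_j/\gamma_j$ with $\gamma_j>0$ together with the functions $kv_j$ with $\gamma_j=0$ and $k\in\N$.

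\textit{Step 2. Construction of $S$.}

Write the element $((x,t),(x^*,w))$ of $Y\times Y^*$ as $(z,t,w)$, where $z=(x,x^*)$. Its duality product is $q(z,t,w)=c(z)+tw$. Let $A$ be the graph of a maximal monotone extension of $M$, and put
$$d_i(z)=b_i-\Lambda_iz,\qquad B_i=\{z\in A:\ \|z\|\leq i,\ u_i(z)\geq u_j(z)\ \forall j<i\}.$$
For numbers $t_i>0$ to be chosen below, define
$$w_i(z)=2^{-i}-u_i(z)-t_ic(d_i(z)),\qquad k_i(z)=\big(z+t_id_i(z),\ t_i,\ w_i(z)\big).$$
From the identity $u_i(z')=u_i(z)+d_i(z)\cdot(z'-z)-\Lambda_ic(z'-z)$ we obtain, for all $z,z'\in Z$ and $w'\in\R$,
\begin{equation}\label{key}
q\big(k_i(z)-(z',0,w')\big)=(1-t_i\Lambda_i)\,c(z-z')+t_i\big(2^{-i}-u_i(z')-w'\big).
\end{equation}

We choose $t_1,t_2,\dots$ successively, so small that $t_i\Lambda_i\leq1$ and
\begin{align}
t_i\big(1+\|d_i(z)\|+|w_i(z)|\big)&\leq2^{-i}&&\forall z\in B_i,\label{small}\\
q\big(k_j(z')-k_i(z)\big)&\geq0&&\forall j<i\ \ \forall z'\in B_j\ \ \forall z\in B_i.\label{levels}
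\end{align}
As $B_i$ is bounded, \eqref{small} holds for all small $t_i$. To see the same for \eqref{levels}, note that when $t_i\rightarrow0$ the points $k_i(z)$ converge, uniformly on $B_i$, to $k_i^0(z)=(z,0,2^{-i}-u_i(z))$. For $j<i$, $z'\in B_j$ and $z\in B_i$, formula \eqref{key}, the monotonicity of $A$ and the definition of $B_i$ yield
$$q\big(k_j(z')-k_i^0(z)\big)\geq t_j\big(2^{-j}-2^{-i}+u_i(z)-u_j(z)\big)\geq t_j2^{-j-1}.$$
These finitely many positive lower bounds do not depend on $t_i$, and $q$ is uniformly continuous on bounded sets. Hence \eqref{levels} holds for all small $t_i$.

Now consider the set
$$\Gamma=\{(z,0,-\mu(z)):z\in G(M)\}\ \cup\ \bigcup_{i\geq1}k_i(B_i).$$
It is monotone. For two points of its first part this is the monotonicity of $M$. For a point of the first part and a point of $k_i(B_i)$ it follows from \eqref{key}, since $\mu\geq u_i$. For points with different indices $i$ it is \eqref{levels}. Finally, for $z,z'\in B_i$ one has
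$$q\big(k_i(z)-k_i(z')\big)=(1-t_i\Lambda_i)^2c(z-z')\geq0.$$
Let $S$ be any maximal monotone operator whose graph contains $\Gamma$.

\textit{Step 3. One has $L^*SL=M$.}

The graph of $L^*SL$ consists of the points $z'$ such that $(z',0,w')\in G(S)$ for some $w'$, so it contains $G(M)$. Conversely, let $(z',0,w')\in G(S)$. Observe that a point $z\in A\setminus G(M)$ satisfies $\sup_iu_i(z)=+\infty$. It therefore belongs to $B_i$ for infinitely many $i$, and $u_i(z)\rightarrow+\infty$ along these indices.

We claim that $c(z-z')\geq0$ for every $z\in A$. If $z\in G(M)$, compare $(z',0,w')$ with $(z,0,-\mu(z))$. If $z\notin G(M)$, then for infinitely many $i$
$$0\leq c\big(z+t_id_i(z)-z'\big)+t_i\big(w_i(z)-w'\big),$$
and by \eqref{small} the right-hand side tends to $c(z-z')$. This proves the claim, so $z'\in A$ by maximality.

If $z'\notin G(M)$, we may now take $z=z'$ in \eqref{key}. This gives $u_i(z')\leq2^{-i}-w'$ whenever $z'\in B_i$, contrary to the observation above. Thus $z'\in G(M)$.\hfill$\Box$\\

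\textit{Remark 1.} A finite sum $S_1+\dots+S_k$ of maximal monotone operators is the precomposition of the maximal monotone operator $S_1\times\dots\times S_k$ with the diagonal embedding. It is therefore parametrically representable.\\

We call $M$ \textit{cylindrical} if there is $n^*\in X^*\setminus\{0\}$ with $Mx+\R n^*=Mx$ for all $x\in X$, that is, if $G(M)$ is invariant along the vertical line $\{0\}\times\R n^*$. From now on $X\neq\{0\}$.\\

\textbf{Theorem 5.} {\it Let $M:X\rightrightarrows X^*$ be such that $D(M)$ is empty or has an affine hull of finite codimension. The following statements are equivalent:
\begin{enumerate}
\item[(i)] $M$ is the sum of two maximal monotone operators;
\item[(ii)] $M$ is maximal monotone, or $M$ is parametrically representable and cylindrical.
\end{enumerate}
The implication $(ii)\Rightarrow(i)$ holds without any assumption on $D(M)$. In the cylindrical case one summand can be taken to be the normal cone of a closed hyperplane.}\\

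\textbf{Proof.} ``$(ii)\Rightarrow(i)$'' If $M$ is maximal monotone, write $M=M+0$. In the other case, monotonicity forces $n^*$ to be constant on $D(M)$. Translating the graph by $-z_0$ preserves parametric representability, as the function $h(z+z_0,\rho)-z\cdot z_0-c(z_0)$ shows. So we may assume that $D(M)\subseteq V=\ker n^*$. Identify $X$ with $V\times\R$ in such a way that $n^*=(0,1)$. In the notation of the previous proof,
$$G(M)=\{(z,0,w):\ z\in G(M_0),\ w\in\R\},$$
where $M_0:V\rightrightarrows V^*$ is parametrically represented by $(z,\rho)\mapsto h((z,0,0),\rho)$. Theorem 4(iii), applied to $M_0$, gives a maximal monotone operator $S$ on $X$ with $S+N_V=M$.

``$(i)\Rightarrow(ii)$'' Let $M=S+T$ fail to be maximal monotone. By Remark 1 we only have to show that it is cylindrical, and we may assume $D(M)\neq\emptyset$. The set $C=\Pr_X\dom\varphi_S-\Pr_X\dom\varphi_T$ is convex and contains $D(S)-D(T)$. Intersecting the sublevel sets of $\varphi_S$ and $\varphi_T$ with balls, we write $C$ as an increasing union of weakly compact convex sets $C_k$ containing $0$. Then
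$$W=\bigcup_kk\big(C_k\cap(-C_k)\big)$$
is a linear subspace which contains $D(M)-D(M)$. Hence it has a finite dimensional algebraic complement, with closed unit ball $B$. By Baire's theorem one of the closed symmetric convex sets $(C_k\cap(-C_k))+B$ is a neighbourhood of $0$. So the projection onto the complement along $W$ is bounded, and $W$ is closed.

The convex cone generated by $C$ contains $W$ and, by Proposition 1(ii), differs from $X$. Separation in the finite dimensional space $X/W$ gives $n^*\in X^*\setminus\{0\}$ with
\begin{equation}\label{sep}
\langle n^*,x-y\rangle\leq0\qquad\forall x\in D(S)\ \ \forall y\in D(T).
\end{equation}
For $x\in D(S)\cap D(T)$, maximality now yields $Sx+\R_+n^*=Sx$ and $Tx-\R_+n^*=Tx$. Thus $Mx+\R n^*=Mx$.\hfill$\Box$\\

\textit{Remark 2.} The assumption on $D(M)$ cannot be dropped from ``$(i)\Rightarrow(ii)$''. By a classical theorem of von Neumann there are two positive self-adjoint operators on $\ell_2$ whose domains meet only at $0$, and their sum has the graph $\{(0,0)\}$. Nor is parametric representability alone sufficient. The operator with domain $\{0\}$ whose value is the open unit ball of $X^*$ has this property, but it is not a sum, because a bounded sum of two closed convex subsets of $X^*$ is closed.\\

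In finite dimensions the characterization is complete and involves no auxiliary function.\\

\textbf{Theorem 6.} {\it A multifunction $M:\R^n\rightrightarrows\R^n$ is the sum of two maximal monotone operators if and only if it is maximal monotone or}
\begin{center}
\begin{tabular}{|l}
{\it $M$ is monotone and cylindrical, it has the segment property,}\\
{\it and $G(M)$ is an $F_\sigma$ set.}
\end{tabular}
\end{center}

\textbf{Proof.} In view of Theorem 5 and of the observations opening this section, it remains to show that a monotone $M$ with an $F_\sigma$ graph and the segment property is parametrically representable. The set
$$C=\co\{(z,r):\ z\in G(M),\ r\geq c(z)\}$$
is convex and $\sigma$-compact. By \eqref{var}, every $(z,r)\in C$ satisfies $r\geq c(z)$. If equality holds, then $z$ is a convex combination of points $z_i\in G(M)$ with $c(z_i-z_j)=0$ for all $i,j$. By polarization, $c$ then vanishes on the linear span of the differences $z_i-z_j$, so repeated use of the segment property gives $z\in G(M)$. Thus $(z,c(z))\in C$ exactly for $z\in G(M)$.

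Take $\widehat C$ from Proposition 2 and put $h(z,\rho)=\inf\{r:(z,r,\rho)\in\widehat C\}$. This function is convex, nonincreasing in $\rho$ and not smaller than $c$. Since $\widehat C$ is closed and $c$ is continuous, $h$ is lower semicontinuous and the infimum is attained when finite. Hence $h$ parametrically represents $M$.\hfill$\Box$\\

Two consequences follow. The first describes the ranges of sums.\\

\textbf{Corollary 7.} {\it A set $E\subseteq\R^n$ is the range of the sum of two maximal monotone operators if and only if it is the range of a maximal monotone operator or it is an $F_\sigma$ set invariant under the translations along some line.}\\

\textbf{Proof.} Necessity follows from Theorem 6, since projections of $\sigma$-compact sets are $\sigma$-compact. If $E=E+\R n^*$ is an $F_\sigma$ set and $Q$ is the orthogonal projection onto $\{n^*\}^\perp$, then Theorem 6 applies to the graph $\{(Qx^*,x^*):x^*\in E\}$.\hfill$\Box$\\

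\textbf{Corollary 8.} {\it Every finite sum of maximal monotone operators on $\R^n$ is a sum of two.}\\

\textbf{Proof.} By induction, $S_1+\dots+S_{k-1}$ is maximal monotone or cylindrical. In the first case there is nothing to prove. In the second, $S_1+\dots+S_k$ is cylindrical too, so Remark 1 and Theorem 5 apply.\hfill$\Box$\\

\textit{Example 1.} On $\R^2$ let $M(-1,0)=(-\infty,0]\times\R$ and $M(1,0)=(0,+\infty)\times\R$, the other values being empty. By Theorem 6, $M$ is the sum of two maximal monotone operators. So a surjective sum can have a domain consisting of two points and a graph which is not closed.\\

The next example shows that $(\overline{RC})$ can fail for a sum which is surjective and maximal monotone.\\

\textit{Example 2.} Let $X=\R^3$, $V=\R\times\{0\}\times\{0\}$ and $T=N_V$. Let $t_i=4^{-i}$, let $(\kappa_i,\ell_i)$ run periodically through $\{-1,1\}^2$, and put
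$$a_r=\big((r,0,0),(r,0,0)\big),\ r\in\R,\qquad\zeta_i=\big((\kappa_i,2\ell_i,t_i),(-\kappa_i,2\ell_i,-3/t_i)\big),\ i\geq1.$$
Then $c(\zeta_i)=0$, $c(\zeta_i-a_r)=r^2$ and $c(\zeta_i-\zeta_j)\geq-4+3(t_i-t_j)^2/(t_it_j)>0$ for $i\neq j$. So all these points lie in the graph of some maximal monotone operator $S$. The sum $S+T$ extends the surjective maximal monotone operator $I+N_V$, where $I$ is the identity, and hence equals it.

Take $p^*=0$ and an arbitrary $f_S\in{\cal F}_S$. Let $g(x,x^*)=f_S^*(x^*,x)$, so that $g\in{\cal F}_S$. The function appearing in $(\overline{RC})$ is
$$H(x^*,x)=\inf\{g(x+v,x^*+v^*):\ v\in V,\ v^*\in V^\perp\}.$$
Fix $x^*=(-1,0,0)$. For $z=((r,0,0),(-1,y,w))$ we have
$$g(z)\geq z\cdot\zeta_i=-\kappa_i(1+r)+2\ell_iy+t_iw\quad\forall i,\qquad g(z)\geq\sup_{s\in\R}\big(z\cdot a_s-s^2\big)=(r-1)^2/4 .$$
Hence $g(z)\geq\max\{|1+r|,(r-1)^2/4\}\geq1/2$, and so $H(x^*,0)\geq1/2$. On the other hand, if $\kappa_i=\kappa_j=1$ and $\ell_i=-\ell_j$, the midpoint of $\zeta_i$ and $\zeta_j$ has the form $((1,0,t),(-1,0,w))$ with $t=(t_i+t_j)/2$, and $g\leq0$ there by convexity. Thus $H(x^*,(0,0,t))\leq0$ for arbitrarily small $t>0$. So $H$ is not lower semicontinuous at $(x^*,0)$, whichever representative functions are chosen.

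\section{Regularity conditions for the surjectivity of the sum}

In this section $X$ is a separable Hilbert space, identified with its dual. By Minty's theorem, $S\mapsto(I+S)^{-1}$ identifies the set ${\cal M}$ of maximal monotone operators with the set of firmly nonexpansive self-mappings of $X$. Pointwise convergence of these mappings makes ${\cal M}$ a Polish space. If $S_k\rightarrow S$, every point of $G(S)$ is a limit of points of $G(S_k)$.

We identify a regularity condition with the set of pairs $(S,T)$ which satisfy it. It is analytic whenever it asks for the existence of an element of some Polish space, for instance a sequence of points and constants, subject to a Borel requirement. As an illustration, in $\R^n$ the condition $\dom\varphi_S-\dom\hat\varphi_T=X\times X^*$ from \cite{SS} is analytic. Indeed, by convexity it says that every point with integer coordinates is a difference $a-b$ with $\varphi_S(a)+\hat\varphi_T(b)<+\infty$, and $(S,a)\mapsto\varphi_S(a)$ is lower semicontinuous.

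For $S,T\in{\cal M}$ and $p^*\in X$ define
$$m_{S,T}(p^*)=\inf\{\|x\|+\|s\|:\ s\in Sx,\ p^*-s\in Tx\},$$
which is finite exactly when $p^*\in R(S+T)$. The following statement comes from the usual demiclosedness argument.\\

\textbf{Proposition 9.} {\it The function $(S,T,p^*)\mapsto m_{S,T}(p^*)$ is lower semicontinuous. Consequently, the pairs with $R(S+T)=X$ form a coanalytic subset of ${\cal M}\times{\cal M}$.}\\

\textbf{Proof.} Let $(S_k,T_k,p_k^*)\rightarrow(S,T,p^*)$, and let $s_k\in S_kx_k$ and $p_k^*-s_k\in T_kx_k$ with $\|x_k\|+\|s_k\|\leq\gamma$. We may assume that $(x_k,s_k)$ converges weakly to some $(x,s)$, and then $\|x\|+\|s\|\leq\gamma$. Approximate $(a,a^*)\in G(S)$ and $(b,b^*)\in G(T)$ by $(a_k,a_k^*)\in G(S_k)$ and $(b_k,b_k^*)\in G(T_k)$. In the inequality
$$\langle s_k-a_k^*,x_k-a_k\rangle+\langle p_k^*-s_k-b_k^*,x_k-b_k\rangle\geq0$$
the terms $\langle s_k,x_k\rangle$ cancel, so we can pass to the limit. The maximality of $S\times T$ gives $s\in Sx$ and $p^*-s\in Tx$. Finally, the pairs with nonsurjective sum form the projection of the Borel set $\{(S,T,p^*):m_{S,T}(p^*)=+\infty\}$.\hfill$\Box$\\

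The second main statement says that this upper bound is attained, even with one operator fixed.\\

\textbf{Theorem 10.} {\it Let $T\in{\cal M}$ satisfy one of the following assumptions:
\begin{enumerate}
\item[(a)] some closed hyperplane supporting $D(T)$ contains a nondegenerate segment lying in $D(T)$;
\item[(b)] $T$ is a densely defined, unbounded, self-adjoint linear operator.
\end{enumerate}
Then $\{S\in{\cal M}:R(S+T)=X\}$ is complete coanalytic. In particular, no analytic condition on $S$ is necessary and sufficient for the surjectivity of $S+T$, not even when $S$ is restricted to subdifferentials.}\\

\textbf{Proof.} We attach continuously to every tree $\tau$ a subdifferential $S_\tau$ such that $S_\tau+T$ is surjective if and only if $\tau$ is well-founded. Propositions 3(i) and 9 then give the conclusion.

To each finite sequence $\sigma$ of natural numbers assign a nonempty open interval $I_\sigma$, as follows. The empty sequence gets $(0,1)$, and the immediate successors of $\sigma$ get pairwise disjoint subintervals of the middle third of $I_\sigma$. Enumerate the finite sequences as $\sigma_1,\sigma_2,\dots$. Let $\theta_k:\R\rightarrow[0,1]$ be smooth, with support in $I_{\sigma_k}$, and equal to $1$ on the middle third of this interval. Put $\theta_k^\tau=\theta_k$ if $\sigma_k\in\tau$ and $\theta_k^\tau=0$ otherwise. Since the sequences $\sigma$ with $r\in I_\sigma$ form a chain, we have:
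\begin{enumerate}
\item[-] if $\tau$ is well-founded, then for each $r\in\R$ only finitely many $\theta_k^\tau(r)$ are nonzero;
\item[-] otherwise there is $r_0\in(0,1)$ with $\theta_k^\tau(r_0)=1$ for infinitely many $k$.
\end{enumerate}
Fix $\varepsilon_k>0$ with
$$\sum_{k\geq1}\varepsilon_k\sum_{j\leq k}\big(1+\|\theta_j'\|_\infty+\|\theta_j''\|_\infty\big)\leq1 .$$

In both cases we take $S_\tau=\partial F_\tau^*=(\partial F_\tau)^{-1}$, where $F_\tau$ is a maximum of continuously differentiable functions depending affinely on a parameter from a product of compact intervals. By the choice of the $\varepsilon_k$ these functions are convex. Danskin's formula then says that $\partial F_\tau(s)$ consists of their gradients at $s$ for the maximizing parameters. Moreover, $\sup_X|F_\tau-F_{\tau'}|\rightarrow0$ as $\tau'\rightarrow\tau$. So the proximal mapping of $F_\tau$, and with it $S_\tau$, depends continuously on $\tau$.

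\textit{Case (a).} The points of the segment at which $T$ meets a given closed ball form a closed set. By Baire's theorem, after shortening the segment and translating, we may assume the following. There are orthogonal nonzero vectors $e,\nu$ and a closed ball $B$ such that $\langle\nu,\cdot\rangle\leq0$ on $D(T)$ and $T(\lambda e)\cap B\neq\emptyset$ for all $\lambda\in[0,1]$. By maximality, $T(\lambda e)+\R_+\nu=T(\lambda e)$.

Let $\chi(r)=\max_{0\leq\lambda\leq1}(\lambda r-\lambda^2/2)$, so that $\chi'(r)$ is the point of $[0,1]$ nearest to $r$. Writing $r=\langle s,e\rangle$ and $w=\langle s,\nu\rangle$, define
\begin{equation}\label{Fa}
F_\tau(s)=\max_{0\leq y_k\leq\varepsilon_k}\Big\{\chi(r)+\sum_{k\geq1}y_k\Big(w+\sum_{j\leq k}\theta_j^\tau(r)\Big)\Big\}.
\end{equation}
The subgradient $x$ given by a maximizer $(y_k)$ satisfies $\langle\nu,x\rangle=\|\nu\|^2\sum_ky_k$, so it can lie in $D(T)$ only if all $y_k$ vanish. Therefore
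$$x\in D(T),\ s\in S_\tau x\quad\Longleftrightarrow\quad x=\chi'(r)e,\ \ w\leq-\sum_j\theta_j^\tau(r).$$
As large multiples of $\nu$ can be added to the elements of $T(\chi'(r)e)$, it follows that $p^*\in R(S_\tau+T)$ if and only if $\langle p^*,e\rangle$ belongs to
$$E(r)=\{r+\langle x^*,e\rangle:\ x^*\in T(\chi'(r)e)\}$$
for some $r$ with $\sum_j\theta_j^\tau(r)<+\infty$.

The sets $E(r)$ cover $\R$. Indeed, restricting $x^*$ to $B$ gives a multifunction of $r$ with closed graph whose values are nonempty compact intervals within a bounded distance of $r$, and the intermediate value theorem applies. So $S_\tau+T$ is surjective when $\tau$ is well-founded. Otherwise it is not, since $E(r_0)$ is nonempty and, by monotonicity, disjoint from every $E(r)$ with $r\neq r_0$.

\textit{Case (b).} Choose unit vectors $e_0,e_1,\dots$ in the spectral subspaces of $T$ belonging to distinct intervals of the form $[2^j,2^{j+1})$, so that $\lambda_k=\langle Te_k,e_k\rangle$ satisfies $\lambda_k\varepsilon_k\geq1$ for $k\geq1$. A vector $x=\sum_kx_ke_k$ lies in $D(T)$ if and only if $(\lambda_kx_k)\in\ell_2$, and then $\langle Tx,e_k\rangle=\lambda_kx_k$. Writing $r=\langle s,e_0\rangle$, define
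$$F_\tau(s)=\max_{|y_k|\leq\varepsilon_k}\Big\{\frac{r^2}2+\sum_{k\geq1}y_k\big(\langle s,e_k\rangle-\theta_k^\tau(r)\big)\Big\}.$$
Let $p^*\in X$ and $p_k=\langle p^*,e_k\rangle$. For $k\geq1$ let $x_k(r)$ be the point of $[-\varepsilon_k,\varepsilon_k]$ nearest to $(p_k-\theta_k^\tau(r))/\lambda_k$, and put $x_0(r)=r-\sum_{k\geq1}x_k(r)(\theta_k^\tau)'(r)$. Writing out the inclusion $x\in\partial F_\tau(p^*-Tx)$ in coordinates, we find that $p^*\in R(S_\tau+T)$ if and only if there is $r\in\R$ with
\begin{equation}\label{scalar}
r+\lambda_0x_0(r)=p_0\qquad\mbox{and}\qquad(\lambda_kx_k(r))_{k\geq1}\in\ell_2.
\end{equation}
The equation always has a solution, because $x_0(r)-r$ is continuous and bounded. If $\tau$ is well-founded, the second requirement follows from $|\lambda_kx_k(r)|\leq|p_k|+\theta_k^\tau(r)$, so the sum is surjective.

Otherwise take $p_k=0$ for all $k\geq1$. Then $\lambda_kx_k(r)=-\theta_k^\tau(r)$, and the function
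$$x_0(r)=r+\sum_{k\geq1}\lambda_k^{-1}\theta_k^\tau(r)(\theta_k^\tau)'(r)$$
is nondecreasing, since $(\theta_k\theta_k')'\geq-\|\theta_k''\|_\infty$ and $\lambda_k^{-1}\leq\varepsilon_k$. For $p_0=r_0+\lambda_0x_0(r_0)$ the only solution of the equation in \eqref{scalar} is thus $r_0$, and there the second requirement fails. Hence $p_0e_0\notin R(S_\tau+T)$.\hfill$\Box$\\

\textit{Remark 3.} Assumption (a) holds for the normal cone of a line whenever $\dim X\geq2$, and (b) holds for the Dirichlet Laplacian $-\Delta$ in $L^2$. Every analytic sufficient condition thus misses a surjective sum, and adding that pair gives a strictly weaker analytic sufficient condition. So there is no weakest one. This agrees with the characterization in \cite[Corollary 7]{BG}, which begins with ``for all $p^*\in X^*$''. Theorem 10 shows that a universal quantifier over an uncountable set cannot be avoided.\\

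We now describe what replaces a weakest condition when $X=\R^n$. For a closed set $P\subseteq\R^n$, let $P'$ be the closed set of those $p^*\in P$ which have no neighbourhood $O$ such that $m_{S,T}$ is bounded on $P\cap O$. Put $P_0=\R^n$, $P_{\alpha+1}=P_\alpha'$, and $P_\alpha=\bigcap_{\beta<\alpha}P_\beta$ for limit ordinals $\alpha$. For $\alpha<\omega_1$ consider the condition
\begin{center}
$(RC_\alpha)$ \begin{tabular}{|l}
$P_\alpha=\emptyset$.
\end{tabular}
\end{center}
These conditions become weaker as $\alpha$ grows, and $(RC_1)$ says that $m_{S,T}$ is locally bounded.\\

\textbf{Theorem 11.} {\it Let $X=\R^n$ with $n\geq2$.
\begin{enumerate}
\item[(i)] One has $R(S+T)=\R^n$ if and only if $(RC_\alpha)$ holds for some $\alpha<\omega_1$.
\item[(ii)] Each $(RC_\alpha)$ is a Borel condition, and none of them is necessary for surjectivity.
\item[(iii)] Every analytic sufficient condition for surjectivity implies $(RC_\alpha)$ for one fixed $\alpha<\omega_1$.
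\end{enumerate}}

\textbf{Proof.} A point at which $m_{S,T}$ is infinite belongs to every $P_\alpha$. If $m_{S,T}$ is finite everywhere, its closed sublevel sets cover $\R^n$, so Baire's theorem gives $P'\neq P$ for every nonempty closed set $P$. A strictly decreasing transfinite sequence of closed subsets of $\R^n$ is countable. This proves (i).

The operation $P\mapsto P'$ is increasing, and $(S,T,P)\mapsto P'$ is Borel. Indeed, fix a countable base of $\R^n$. A compact set misses $P'$ if and only if, for some $k\in\N$, it is covered by finitely many basic open sets $O$ with $m_{S,T}\leq k$ on $P\cap O$. By Proposition 9 the set $\{(S,T,p^*):m_{S,T}(p^*)>k\}$ is a countable union of open rectangles ${\cal U}_j\times O_j$. So the inequality fails somewhere on $P\cap O$ exactly when $(S,T)\in{\cal U}_j$ and $P\cap O\cap O_j\neq\emptyset$ for some $j$, which is a Borel condition. Now (iii) and the first part of (ii) follow from (i) and Proposition 3(ii), and the second part of (ii) follows from Theorem 10.\hfill$\Box$

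\section{Applications}

In this section $X=\R^n$.

\subsection{When $T$ is a normal cone}

The surjectivity of $S+N_U$ means that the variational inequality given by $S$ on $U$ is solvable for every right-hand side. The sets $U$ for which this admits a Borel criterion can be identified.\\

\textbf{Corollary 12.} {\it Let $U\subseteq\R^n$ be nonempty, closed and convex.
\begin{enumerate}
\item[(i)] If the boundary of $U$ contains no nondegenerate segment, then $S+N_U$ is surjective if and only if its range is dense, and this is a Borel condition on $S\in{\cal M}$.
\item[(ii)] Otherwise the set $\{S\in{\cal M}:R(S+N_U)=\R^n\}$ is complete coanalytic.
\end{enumerate}}

\textbf{Proof.} (i) Suppose that $S+N_U$ is not maximal monotone and has a nonempty domain. By \eqref{sep} this domain lies in the intersection of $U$ with a supporting hyperplane, which is a single point. So the range is convex. Together with Proposition 1(iii), this shows that the range always lies between a convex set and its closure. If it is dense, it is therefore $\R^n$. Density means that the range meets each of countably many closed balls, and by Proposition 9 each of these requirements is an $F_\sigma$ condition on $S$.

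(ii) A hyperplane supporting $U$ at the midpoint of a boundary segment contains that segment, so Theorem 10 applies.\hfill$\Box$

\subsection{When both operators are subdifferentials}

All functions below are proper, convex and lower semicontinuous. The counterpart of Theorem 6 lists the ways in which the formula $\partial(f+g)=\partial f+\partial g$ can fail.\\

\textbf{Theorem 13.} {\it Let $\phi$ be such a function on $\R^n$ and let $M:\R^n\rightrightarrows\R^n$ be different from $\partial\phi$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] there are $f$ and $g$ with $f+g=\phi$ and $\partial f+\partial g=M$;
\item[(ii)] $M$ has convex values, and $Mx=\partial\phi(x)\cap E$ for all $x$, where $E$ is an $F_\sigma$ set with $E+\R n^*=E$ for some $n^*\neq0$ which is constant on $\dom\phi$.
\end{enumerate}}

\textbf{Proof.} ``$(i)\Rightarrow(ii)$'' The values of $M$ are convex and $E=R(M)$ is an $F_\sigma$ set. Let $x^*\in\partial\phi(x)\cap E$, say $x^*=s+s'$ with $s\in\partial f(y)$ and $s'\in\partial g(y)$. The point $y$ minimizes both $f-\langle s,\cdot\rangle$ and $g-\langle s',\cdot\rangle$, while $x$ minimizes their sum. So $x$ minimizes both, and $x^*\in Mx$. The reverse inclusion is clear. Since the sum formula fails, the relative interiors of $\dom f$ and $\dom g$ are disjoint (cf. \cite[Theorem 23.8]{RC}). A functional $n^*\neq0$ separating the two domains is constant on $\dom\phi$, and $E+\R n^*=E$ follows as after \eqref{sep}.

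``$(ii)\Rightarrow(i)$'' After a translation write $\R^n=V\times\R$, with $n^*=(0,1)$, $\dom\phi\subseteq V\times\{0\}$ and $E=E_0\times\R$. Let $\psi$ be the conjugate of $\phi(\cdot,0)$, and let $C$ be the convex hull of the $\sigma$-compact set
$$C_0=\{(v^*,r):r>\psi(v^*)\}\ \cup\ \big(\epi\psi\cap(E_0\times\R)\big).$$
With $\widehat C$ from Proposition 2, the function $F(v^*,\rho)=\inf\{r:(v^*,r,\rho)\in\widehat C\}$ is proper, convex and lower semicontinuous. One has $\inf_\rho F(v^*,\rho)=\psi(v^*)$, and a finite infimum is attained exactly when $(v^*,\psi(v^*))\in C$. Put $f=F^*$ and $g=\delta_{V\times\{0\}}$. Then $f+g=\phi$. Moreover, $(v^*,\rho)\in\partial f(v,0)$ for some $\rho$ if and only if $v\in\partial\psi(v^*)$ and $(v^*,\psi(v^*))\in C$.

It remains to see that, when $v\in\partial\psi(v^*)$, one has $(v^*,\psi(v^*))\in C$ if and only if $v^*\in E_0$. One direction is clear. For the other, write this point as a convex combination, with positive weights, of points $(v_i^*,r_i)\in C_0$. All of them lie on the supporting hyperplane of $\epi\psi$ determined by $v$. Thus $v_i^*\in E_0$ and $v\in\partial\psi(v_i^*)$, and the convexity of $M(v,0)$ gives $v^*\in E_0$.\hfill$\Box$\\

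In contrast with Example 2, for subdifferentials the condition of \cite{BG} is also necessary. As a consequence it is not analytic, and the same is true of the closed epigraph condition of \cite{BJ}.\\

\textbf{Corollary 14.} {\it The operator $\partial f+\partial g$ is surjective if and only if $(\overline{RC})$ holds for $(\partial f,\partial g)$. If $g$ is the indicator function of the line $\R\times\{0\}$ in $\R^2$, none of the following is an analytic condition on $\partial f$:
\begin{enumerate}
\item[(i)] the condition $(\overline{RC})$;
\item[(ii)] the formula $\partial(f+g)=\partial f+\partial g$, that is, the maximal monotonicity of $\partial f+\partial g$;
\item[(iii)] the closedness of $\epi f^*+\epi g^*$.
\end{enumerate}}

\textbf{Proof.} Sufficiency of $(\overline{RC})$ is \cite[Theorem 8]{BG}. Let the sum be surjective, and use the representative functions $f(x)+f^*(x^*)$ and $g(x)+g^*(x^*)$. The function in $(\overline{RC})$ becomes
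$$(x^*,x)\mapsto(f^*\square g^*)(x^*)+\inf_u\big[f(x-u)+g(-u)+\langle p^*,u\rangle\big].$$
By surjectivity and Young's inequality, the first term is real-valued, hence continuous, and exact everywhere. Take $y$ and $s\in\partial f(y)$ with $p^*-s\in\partial g(y)$. The second term is at least $f(y)+g(y)-\langle p^*,y\rangle+\langle s,x\rangle$, and for $x=0$ this value is attained at $u=-y$. So it is lower semicontinuous and exact at $0$. The point $(y,s)$ lies in the required intersection of domains. Thus $(\overline{RC})$ holds.

For the second assertion take $f=F_\tau^*$, with $F_\tau$ given by \eqref{Fa} for $e=(1,0)$ and $\nu=(0,1)$. Then $\inf_wF_\tau(r,w)=\chi(r)$, and the infimum is attained exactly when $\sum_j\theta_j^\tau(r)<+\infty$. The graph of $\partial f+\partial g$ consists of the points $(\chi'(r)e,(r,w))$ with such an $r$ and arbitrary $w$, while in the graph of $\partial(f+g)$ every $r\in\R$ occurs. Hence each of (i), (ii) and (iii) holds if and only if $\tau$ is well-founded, and Proposition 3(i) applies.\hfill$\Box$

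\end{document}
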